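# Local Ratio with Few Distinct Weights: A Tight Inverse-Ackermann Bound for Feedback Vertex Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bar-Yehuda and Rawitz showed that the effective weight functions of the local ratio technique are the same objects as the strong valid inequalities of the primal-dual schema. In all of their covering applications but one, these functions take at most two positive values. The exception is the *feedback vertex set* problem, where ratio 2 is obtained by weighting vertices by degree. We determine, up to a constant factor, how far these weight functions can be simplified. If each may take at most $t$ distinct positive values, the best ratio that the framework can guarantee on $n$-vertex graphs is $\Theta(2^{\alpha(n,t)})$, where $\alpha$ is a two-parameter inverse Ackermann function. In particular, uniform weight functions give $\Theta(2^{\alpha(n)})$. No constant number of values gives a constant guarantee, while $\log^* n$ values do. The upper bound is attained in polynomial time. The lower bound is an integrality gap for the linear program consisting of all valid inequalities in the vertex variables with at most $t$ distinct positive coefficients.

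**Keywords:** Feedback Vertex Set, Integrality Gap, Inverse Ackermann Function, Local Ratio, Primal-Dual.

## 1 Introduction

### 1.1 Weight Functions for Feedback Vertex Set

A local ratio algorithm repeatedly subtracts a simple weight function from the input weights. In the covering framework of Bar-Yehuda [3], each such function must be *$r$-effective*: every minimal solution must be $r$-approximate for it. Bar-Yehuda and Rawitz [5] proved that this framework coincides with the primal-dual framework of Bertsimas and Teo [7]. They concluded that the guarantee of a local ratio algorithm is limited by the integrality gap of the inequalities that it implicitly uses.

Most weight functions in [5] are very simple. Those for generalized hitting set and for feedback vertex set in tournaments are *uniform*, that is, constant on their support. Those for network design take two positive values. Feedback vertex set in undirected graphs is different. The 2-approximation algorithms of Bafna et al. [2], Becker and Geiger [6], and Chudak et al. [10] all use weights that grow with the degree.

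It is natural to ask whether this is necessary. Bar-Yehuda et al. [4] obtained ratio $O(\log n)$ by subtracting uniform weights on cycles, and the cycle inequalities have integrality gap $\Omega(\log n)$ [12]. This does not settle the question, since a uniform function may be supported on any subgraph. On cubic graphs, for instance, the constant function is $O(1)$-effective whatever the girth.

Limits of the two paradigms were also studied by Borodin et al. [8], who proved lower bounds for set cover, Steiner tree and interval scheduling in their *stack model*. That model restricts the way an algorithm reads its input. Here the algorithm sees the whole input, and we restrict its inequalities.

### 1.2 Regular Subgraphs

Our question is related to the existence of nearly regular subgraphs. Pyber [15] showed that average degree $C\log n$ forces a 3-regular subgraph. Pyber, Rödl and Szemerédi [16] replaced $n$ by the maximum degree, and constructed graphs of average degree $\Omega(\log\log n)$ with no 3-regular subgraph. Janzer and Sudakov [13] proved that this order is tight. Dvořák et al. [11] studied once-subdivided subgraphs of dense graphs in order to separate the fractional chromatic number from its unweighted counterpart, the Hall ratio.

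These results concern subgraphs whose edges are subdivided at most once. A cubic graph whose edges are subdivided any bounded number of times still supports an $O(1)$-effective uniform function. A lower bound must therefore exclude all such subgraphs at once.

### 1.3 Our Results

For positive integers $s$ define

$$A_0(s)=2s, \qquad A_{k+1}(s)=A_k^{(s)}(s),$$

where the superscript denotes $s$-fold iteration. Let

$$\alpha(n,t)=\min\{k\ge 0 : A_k(t+1)\ge n\}.$$

The function $\alpha(n)=\alpha(n,1)$ is, up to an additive constant, the usual inverse Ackermann function (see [17]).

A nonnegative weight function is *$t$-valued* if it takes at most $t$ distinct positive values. These values may have any magnitude. Let $\rho(n,t)$ be the best guarantee that the covering framework of [5] can give for feedback vertex set on graphs with at most $n$ vertices, using only $t$-valued functions. Let $\gamma(n,t)$ be the worst integrality gap, on such graphs, of the program consisting of all $t$-valued valid inequalities. Formal definitions appear in Section 2.

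**Theorem 1** *For all $n\ge3$ and $t\ge1$,*

$$2^{\alpha(n,t)-14}\ \le\ \gamma(n,t)\ \le\ \rho(n,t)\ \le\ 2^{\alpha(n,t)+34}.$$

*The upper bound is attained in deterministic polynomial time, by multiples of functions with values in $\{0,1,\ldots,t\}$.*

For $t=1$ the program consists of the *rank inequalities*. These require every vertex set to carry at least the feedback vertex number of the subgraph it induces. Their integrality gap is thus $\Theta(2^{\alpha(n)})$. To our knowledge, the best previous upper bound was $O(\log n)$, and no superconstant lower bound was known. In the other direction, $\alpha(n,\log^*n)\le2$, so $\log^*n$ values suffice for a constant ratio.

The lower bound comes from the following graphs. Here $\mathrm{Opt}(G,\delta)$ is the minimum $\delta$-weight of a feedback vertex set of $G$.

**Theorem 2** *For all integers $k\ge7$ and $t\ge1$ there is a graph $G=(V,E)$ with at most $A_{k+4}(t+1)$ vertices and minimum degree at least $2^k$, such that every $t$-valued $\delta$ satisfies*

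$$\mathrm{Opt}(G,\delta)\le \frac{73}{2^k}\,\delta(V).$$

Already for $t=1$ this may be of independent interest. It gives graphs of arbitrarily large minimum degree in which *every* subgraph becomes a forest after an arbitrarily small fraction of its vertices is deleted.

Our bounds are asymptotic, and we have not optimized the constants. The lower bound concerns the ratio that is certified by effectiveness or by a dual solution. Its scope is discussed in Section 6.

### 1.4 Overview

Section 2 gives the definitions and proves that $\gamma\le\rho$. Section 3 works through an example that motivates both bounds. Section 4 proves Theorem 2 and the lower bound, and Section 5 proves the upper bound. Section 6 contains some consequences and remarks.

## 2 Preliminaries

### 2.1 Graphs

Input graphs are simple. Auxiliary multigraphs may have loops and parallel edges, which count as cycles. A *feedback vertex set* (FVS) is a set of vertices that meets every cycle, and $\varphi(H)$ is the smallest size of an FVS of $H$. Subdividing edges does not change $\varphi$. Since a forest has no more edges than vertices, every FVS $x$ of $H$ satisfies

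$$\sum_{v\in x}\deg_H(v)\ \ge\ |E(H)|-|V(H)|. \tag{1}$$

The *density* of $H$ is $|E(H)|/|V(H)|$. Its *cyclomatic number* $\nu(H)$ is the least number of edges whose deletion leaves a forest. Its *2-core* is obtained by repeatedly deleting vertices of degree at most one. This preserves all cycles, and hence also $\nu$. A vertex set is *$\ell$-scattered* if its members are pairwise at distance at least $\ell$.

The function $A_k(s)$ is nondecreasing in both arguments, and $A_k(s)\ge2s$. We have $A_1(s)=s2^s$ and $A_2(2)=2^{11}$. For $s\ge2$,

$$A_{k+1}(s)\ge A_k(A_k(s))\ge 2A_k(s), \qquad A_{k+1}(s)\ge A_k(2^{s-1}s)\ge A_k(s^2). \tag{2}$$

### 2.2 Local Ratio and Primal-Dual

We identify a vertex set with its characteristic vector. Let $z$ be a partial solution. Following [3, 5], a function $\delta\ge0$ is *$r$-effective* for $(G,z)$ if it vanishes on $z$ and there is a number $\beta$, its *witness*, such that $\beta\le\delta\cdot x\le r\beta$ for every minimal FVS $x$ of $G-z$.

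For our problem, Algorithm **LRcov** of [5] takes the following form. It is first called with $z=\emptyset$.

> **Algorithm LRcov$(z,w)$**
>
> 1. If $G-z$ is a forest, return $\emptyset$
> 2. Choose $\delta\le w$ that is $r$-effective for $(G,z)$, and $v\notin z$ with $\delta(v)=w(v)$
> 3. $x\leftarrow$ **LRcov**$(z\cup\{v\},\,w-\delta)$
> 4. Return $x$ if it is an FVS of $G-z$, and $x\cup\{v\}$ otherwise

The output weighs at most $r$ times the sum of the witnesses, and is $r$-approximate. Replacing each $\delta$ by the inequality $\delta\cdot x\ge\beta$ gives an identical primal-dual algorithm [5, Sections 4.1–4.3].

We define $\rho(n,t)$ as the infimum of those $r$ for which the algorithm can be run, on every input with at most $n$ vertices, using only $t$-valued functions. The choice of $\delta$ may depend on $w$ and may take any amount of time.

The corresponding linear program is

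$$\begin{array}{llll}(\mathrm P_t)&\min& w\cdot x\\ &\text{s.t.}& \delta\cdot x\ge \mathrm{Opt}(G,\delta)&\text{for every } t\text{-valued }\delta\\ && x\in[0,1]^V.\end{array}$$

We define $\gamma(n,t)$ as the supremum of $\mathrm{Opt}(G,w)/\mathrm{Opt}(\mathrm P_t)$ over all graphs with at most $n$ vertices and all $w\ge0$ with $\mathrm{Opt}(G,w)>0$.

The next lemma is the integrality gap principle of [5, Section 4.3]. We include the short argument.

**Lemma 1** $\gamma(n,t)\le\rho(n,t)$.

**Proof.** Suppose that a run uses $t$-valued $r$-effective functions $\delta^i$ with witnesses $\beta_i$. For any $z$, an FVS of $G$ contains a minimal FVS of $G-z$. Hence $\beta_i\le\mathrm{Opt}(G,\delta^i)$. Also $\sum_i\delta^i\le w$. Thus every feasible point $x$ of $(\mathrm P_t)$ satisfies

$$w\cdot x\ge\sum_i\delta^i\cdot x\ge\sum_i\beta_i\ge \mathrm{Opt}(G,w)/r. \qquad ■$$

## 3 An Introductory Example: Subdivided Regular Graphs

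Let $M$ be a connected bipartite $d$-regular graph with $p$ vertices, where both $d$ and the girth are large. Obtain $G$ by subdividing every edge once.

The obvious uniform functions are of no use here. The indicator of the high-degree vertices has optimum zero. The constant function has optimum at most $p$, whereas the subdivision vertices outside a spanning tree of $M$ form a minimal solution of size $dp/2-p+1$.

However, $M$ has three disjoint perfect matchings, and their union is a cubic graph. Its subdivision has $5p/2$ vertices, and by (1) every FVS contains at least $p/6$ of them. The indicator of this subdivision is therefore 15-effective.

In general we look for a graph of bounded degree and large density that appears in $G$ with short paths in place of its edges. The ratio is governed by the length of these paths. In both of the following sections, doubling this length corresponds to one level of the hierarchy $A_0,A_1,\ldots$

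## 4 The Lower Bound

Throughout this section $k\ge7$ and $t\ge1$ are fixed, and $\ell=2^k$.

We build a graph by repeatedly taking many copies of it and joining a scattered set in each copy to new vertices. Section 4.1 describes how the joining is done. Section 4.2 shows that any number of such steps keeps $\mathrm{Opt}(G,\delta)$ small for all $t$-valued $\delta$. Section 4.3 orders the steps so that the graph becomes dense.

### 4.1 Connectors

Consider a bipartite graph with sides $I$ and $B$. For $J\subseteq I$ and $B'\subseteq B$, define

$$\mathrm{col}(J,B')=\sum_{b\in B'}\max\{0,\ \deg_J(b)-1\},$$

where $\deg_J(b)$ is the number of neighbors of $b$ in $J$. The following lemma uses the layered random graph of Pyber, Rödl and Szemerédi [16].

**Lemma 2** *For every $m\ge1$ there is a bipartite graph with sides $I$ and $B=B_1\,\dot\cup\cdots\dot\cup\,B_m$, where $|I|=t(256\ell)^{3^m}$ and $|B|\le|I|/(128\ell)$, in which every $i\in I$ has exactly one neighbor in each $B_j$, and:*

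*(a) $\mathrm{col}(J,B)\le2|J|$ for every $J\subseteq I$ with $|J|\le t$.*

*(b) Every $B'\subseteq B$ has a subset $Z$ with $|Z|\le|B'|/\ell$ such that $\mathrm{col}(J,B'\setminus Z)\le3|J|$ for every $J\subseteq I$.*

**Proof.** Let $d_1=256\ell$, $d_{j+1}=d_j^3$, and $N=|I|=td_m^3$. Let $|B_j|=N/d_j$, so that $|B|<2|B_1|=N/(128\ell)$. Every $i\in I$ chooses a neighbor in each $B_j$ uniformly and independently. We claim that with positive probability, for all $j$ and $J$,

$$|J|\le \frac{N}{64d_j^2}\quad\Longrightarrow\quad \mathrm{col}(J,B_1\cup\cdots\cup B_j)\le2|J|. \tag{3}$$

For a given size $a=|J|\ge1$ it suffices to consider the largest $j$ for which the premise holds. Reveal the choices of the members of $J$ one at a time. Call a pair $(i,h)$, with $i\in J$ and $h\le j$, a *collision* if the neighbor of $i$ in $B_h$ was already chosen by an earlier member of $J$. The number of collisions is exactly $\mathrm{col}(J,B_1\cup\cdots\cup B_j)$.

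Given the earlier choices, $(i,h)$ is a collision with probability at most $ad_h/N$. These bounds sum to at most $\mu=2a^2d_j/N$. Hence the probability that some $J$ of size $a$ has at least $2a$ collisions is at most

$$\binom Na\frac{\mu^{2a}}{(2a)!}\le\Big(\frac{eN}{a}\Big)^a\Big(\frac{ead_j}{N}\Big)^{2a}=\Big(\frac{e^3ad_j^2}{N}\Big)^a\le\Big(\frac{e^3}{64}\Big)^a<3^{-a}.$$

The sum over $a$ is less than one, so we may fix a graph that satisfies (3). Part (a) follows by taking $j=m$.

For (b) we may assume $B'\ne\emptyset$. Let $h$ be the largest index with $|B_h|>|B'|/(2\ell)$. It exists because $|B'|<2|B_1|$. Put $Z=B'\cap\bigcup_{j>h}B_j$. The layers shrink by a factor of at least two, so $|Z|\le|B'|/\ell$. Clearly $\mathrm{col}(J,B_h)\le|J|$. It remains to show that $\mathrm{col}(J,B^*)\le2|J|$ for all $J$, where $B^*=B'\cap\bigcup_{j<h}B_j$.

Suppose not, so that $h>1$, and let $J$ be an inclusion-minimal counterexample. Removing any member of $J$ lowers $\mathrm{col}(J,B^*)$ by at least 3. Thus every member has at least three neighbors in $B^*$. Any $J'\subseteq J$ of size $|B^*|+1$ then satisfies

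$$\mathrm{col}(J',B^*)\ge3|J'|-|B^*|>2|J'|.$$

By minimality,

$$|J|\le|B^*|+1\le2|B'|<\frac{4\ell N}{d_h}\le\frac{N}{64d_{h-1}^2}.$$

This contradicts (3) with $j=h-1$. ■

**Definition 1** Let $X=\{v_1,\ldots,v_m\}$ be an $\ell$-scattered set in a graph $G$, and let $(I,B)$ be given by Lemma 2. A *step* on $(G,X)$ takes a disjoint copy of $G$ for every $i\in I$ and adds the vertices of $B$, which we call *hubs*. It then joins the vertex $v_j$ of copy $i$ to the neighbor of $i$ in $B_j$, for all $i$ and $j$. A graph is *constructible* if it arises from a single edge by a sequence of steps.

### 4.2 Cheap Solutions in Constructible Graphs

The bounds in the next lemma do not depend on the number of steps. This is essential, since we will use an enormous number of them.

**Lemma 3** *Let $G=(V,E)$ be constructible and let $\delta$ be $t$-valued. There is a set $Z$ with $\delta(Z)\le\delta(V)/\ell$ such that every subgraph $H$ of $G-Z$ satisfies $\nu(H)\le12|V(H)|/\ell$.*

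**Proof.** Let $G_0,G_1,\ldots$ be the graphs in the construction of $G$. A vertex of $G$ has *age* $i\ge1$ if it is a copy of a hub added in step $i$. All other vertices have age 0. The vertices of age at most $i$ induce a disjoint union of copies of $G_i$.

*Choosing $Z$.* Put all vertices of weight zero in $Z$. For every $i\ge1$ and every copy of $G_i$, divide its remaining hubs of age $i$ into at most $t$ groups of equal weight. Apply Lemma 2(b) to each group, and add the resulting subset to $Z$. Each group loses at most a $1/\ell$ fraction of its weight, so $\delta(Z)\le\delta(V)/\ell$. In each copy of $G_i$, the set $B^\circ$ of surviving hubs of age $i$ satisfies

$$\mathrm{col}(J,B^\circ)\le3t|J|\ \text{ for all }J,\qquad \mathrm{col}(J,B^\circ)\le2|J|\ \text{ if }|J|\le t. \tag{4}$$

*Counting merges.* Let $H$ be a subgraph of $G-Z$ with $p$ vertices, and let $H_i$ be its restriction to the vertices of age at most $i$. If $Q$ is a component of $H_i$ with $i\ge1$, we call the components of $H_{i-1}$ inside $Q$ its *pieces*. Let $c_\sigma(i,Q)$ be the number of pieces with at least $\sigma$ vertices. Then

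$$\sum_{i,Q}\max\{0,\ c_\sigma(i,Q)-1\}\le p/\sigma. \tag{5}$$

To see this, consider the rooted forest whose nodes are the pairs $(i,Q)$ with $i\ge0$ and $|V(Q)|\ge\sigma$, in which a component is the parent of its pieces. Its leaves correspond to disjoint vertex sets, so there are at most $p/\sigma$ of them. The sum in (5) is at most the number of leaves.

*The cycles created by one step.* Given $(i,Q)$, contract each piece of $Q$ to a vertex and take the 2-core. Call the result $\Gamma=\Gamma(i,Q)$. Since $\nu(Q)$ equals $\nu(\Gamma)$ plus the cyclomatic numbers of the pieces, and $H_0$ is a forest,

$$\nu(H)=\sum_{i,Q}\nu(\Gamma(i,Q)).$$

The graph $\Gamma$ is bipartite between pieces and hubs of age $i$. It is simple, because a piece lies in one copy of $G_{i-1}$ and a hub has at most one neighbor in that copy. We need two further facts.

First, let $P$ be a piece of degree $d$ in $\Gamma$, so $d\ge2$. Then $P$ contains $d$ vertices that are pairwise at distance at least $\ell$ in $P$. A closed walk around a spanning tree of $P$ visits all of them, so $2(|V(P)|-1)\ge d\ell$. Thus

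$$|V(P)|\ge\ell \qquad\text{and}\qquad \deg_\Gamma(P)\le2|V(P)|/\ell. \tag{6}$$

Second, let $\Gamma'$ be a subgraph of $\Gamma$, and let $J$ index the copies of $G_{i-1}$ that contain its pieces. Keeping only one edge at each non-isolated hub of $\Gamma'$ leaves a forest. Hence

$$\nu(\Gamma')\le\mathrm{col}(J,B^\circ). \tag{7}$$

Now suppose that $\Gamma$ is nonempty, and let $c\ge2$ be the number of pieces in it.

*Case 1: $c\le t$.* By (4) and (7), $\nu(\Gamma)\le2c\le4(c-1)$. By (6), $c\le c_\ell(i,Q)$. By (5), all occurrences of this case together contribute at most $4p/\ell$.

*Case 2: $c>t$.* Call a component *large* if it has at least $t\ell$ vertices, and *small* otherwise. By (6), $Q$ is large. Delete the small pieces from $\Gamma$. By (6) this removes at most $2/\ell$ edges for each vertex in these pieces. A vertex of $H$ passes from a small component to a large one at most once. So these deletions remove at most $2p/\ell$ edges over all occurrences of this case.

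Let $c'$ be the number of pieces that remain. If $c'\le1$, the remaining graph is a forest. Otherwise, by (4) and (7), its cyclomatic number is at most $3tc'\le6t(c'-1)$. By (5) with $\sigma=t\ell$, these terms sum to at most $6p/\ell$.

Altogether $\nu(H)\le(4+2+6)p/\ell$. ■

The passage from this sparsity condition to weighted solutions uses a standard argument about long paths of degree-two vertices.

**Lemma 4** *If $G=(V,E)$ is constructible and $\delta$ is $t$-valued, then $\mathrm{Opt}(G,\delta)\le73\,\delta(V)/\ell$.*

**Proof.** Let $Z$ be as in Lemma 3, and let $q=\lfloor\ell/36\rfloor\ge\ell/72$. Every subgraph $H$ of $G-Z$ satisfies $|V(H)|\ge3q\,\nu(H)$. We show by induction on $|V(H)|$ that $H$ has a vertex coloring with $q$ colors in which every cycle receives all the colors.

We may assume that $H$ is connected and has minimum degree at least two. We claim that it contains a path of $q$ vertices of degree two. This is clear if $H$ is a cycle. Otherwise, suppress the vertices of degree two. The result has minimum degree at least three, so it has at most $2\nu(H)$ vertices and at most $3\nu(H)$ edges. If no such path existed, we would have

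$$|V(H)|\le2\nu(H)+3\nu(H)(q-1)<3q\,\nu(H),$$

a contradiction. Give the vertices of the path distinct colors, and color the rest of $H$ by induction. A cycle that meets the path contains all of it, so the coloring is as required.

Every color class of $G-Z$, together with $Z$, is an FVS of $G$. The lightest class gives total weight at most $\delta(V)/q+\delta(V)/\ell\le73\,\delta(V)/\ell$. ■

### 4.3 Dense Constructible Graphs

A step attaches hubs only to an $\ell$-scattered set, so it may barely change the density. We now show how to attach hubs to an arbitrary set by many steps. The double induction is similar in spirit to the construction of augmented trees of large girth by Alon et al. [1].

An *extension* of $(G,X)$ is a graph obtained from $G$ by a sequence of steps in which every copy of a vertex of $X$ receives exactly one new hub as a neighbor, and no other edges are added. Thus it consists of disjoint copies of $G$, together with hubs that are adjacent only to copies of vertices of $X$.

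**Lemma 5** *Let $j\ge0$, let $X$ be a nonempty $(\ell/2^j)$-scattered set in $G$, and let $y\ge\max\{|V(G)|,t,256\ell\}$ be an integer. Then $(G,X)$ has an extension with at most $A_{j+2}(y)$ vertices.*

**Proof.** We use induction on $j$. For $j=0$ a single step suffices. The number of vertices is at most

$$(y+1)\cdot y\cdot y^{3^y}\le2^{2^{2^y}}\le A_2(y).$$

Let $j\ge1$ and $X=\{v_1,\ldots,v_m\}$. Put $G^0=G$. We construct graphs $G^1,\ldots,G^m$ such that $G^i$ is an extension of $(G,\{v_1,\ldots,v_i\})$.

Let $X_i$ be the set of all copies of $v_i$ in $G^{i-1}$. Two members of $X_i$ lie in different copies of $G$. A path between them must leave the first copy through one of $v_1,\ldots,v_{i-1}$, so it begins with at least $\ell/2^j$ edges inside that copy. For the same reason it ends with at least $\ell/2^j$ edges inside the other copy. Therefore $X_i$ is $(\ell/2^{j-1})$-scattered. Let $G^i$ be the extension of $(G^{i-1},X_i)$ given by the induction hypothesis.

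The graph $G^i$ has at most $A_{j+1}^{(i)}(y)$ vertices. Since $m\le y$, the graph $G^m$ has at most $A_{j+2}(y)$ vertices. ■

**Proof of Theorem 2.** Every vertex set is 1-scattered, and $\ell/2^k=1$. So Lemma 5 applies with $j=k$ and $X=V(G)$. We call such an application a *round*.

A step adds at most one hub for every $128\ell$ new edges, and later copying preserves this proportion. A round adds one new edge for every vertex in the copies of the old graph. It therefore turns density $\lambda<\ell$ into density at least

$$\frac{\lambda+1}{1+1/(128\ell)}\ \ge\ \lambda+\frac12.$$

Starting from a single edge, we reach density $\ell$ within $2\ell$ rounds.

Let $y=\max\{t,256\ell\}$. Since $2\ell\le y$, the resulting graph has at most $A_{k+2}^{(y)}(y)=A_{k+3}(y)$ vertices. By (2), $A_{k+3}(2)\ge2^{k+12}$, and so $y\le A_{k+3}(t+1)$. Using (2) again, $A_{k+3}(y)\le A_{k+4}(t+1)$.

Finally, repeatedly delete vertices of degree less than $\ell$. The density stays at least $\ell$, so a nonempty induced subgraph of minimum degree at least $\ell$ remains. The bound of Lemma 4 holds for this subgraph, as we see by extending $\delta$ with zeros. ■

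**Proof of the lower bound in Theorem 1.** Write $\alpha=\alpha(n,t)$. Since $\gamma\ge1$, we may assume $\alpha\ge12$. Take the graph of Theorem 2 with $k=\alpha-5$. It has at most $A_{\alpha-1}(t+1)<n$ vertices.

Let $w(v)=\deg(v)$. The density is at least two, so (1) gives $\mathrm{Opt}(G,w)\ge|E|/2=w(V)/4$. By Theorem 2, the vector with all entries $73/2^k$ is feasible for $(\mathrm P_t)$. The integrality gap is therefore at least $2^k/292\ge2^{\alpha-14}$. ■

## 5 The Upper Bound

### 5.1 Rich Subgraphs

**Definition 2** A multigraph $H$ is *$r$-rich* if it contains a cycle and $|E(H)|\le r\,\varphi(H)$.

A loop or a pair of parallel edges is 2-rich. Replacing every edge of an $r$-rich multigraph by a path of length at most $j$ gives a $jr$-rich multigraph. By (1), a graph of maximum degree at most 36 and density at least 2 is 72-rich.

We begin with a standard fact about orientations.

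**Lemma 6** *A simple graph of density at least $d$, where $d$ is a positive integer, has a nonempty subgraph that can be oriented with all out-degrees equal to $d$.*

**Proof.** Orient the edges arbitrarily. As long as there is a directed path from a vertex of out-degree greater than $d$ to one of out-degree less than $d$, reverse it. Each reversal lowers the total excess over $d$.

If no excess remains, then all out-degrees equal $d$. Otherwise, take the vertices reachable from a vertex with excess. They all have out-degree at least $d$, and no arc leaves them. Discard the surplus arcs. ■

The next lemma is a simple constructive substitute for the regularization theorems of [15, 16].

**Lemma 7** *Let $d$ be a positive integer. A simple graph of density at least $d$ and maximum degree less than $2^{\lfloor d/6\rfloor}$ has a 72-rich subgraph.*

**Proof.** Pass to the oriented subgraph of Lemma 6, and let $p$ be its number of vertices. For $1\le j\le\lfloor d/6\rfloor$, let the class $U_j$ consist of the vertices whose in-degree lies in $[2^{j-1},2^j)$.

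A *star* is a set of four arcs with a common tail whose heads lie in one class. Choose a maximal family of stars with distinct tails, subject to no vertex being the head of more than 32 chosen arcs. A vertex is *full* if it is the head of exactly 32. The chosen arcs form a graph of maximum degree at most 36, so it suffices to find a subgraph of it with density at least 2.

If there are at least $p/2$ stars, we are done. Otherwise more than $p/2$ vertices are not tails of chosen stars. By maximality, each of them has at most three non-full out-neighbors in each class, and hence at least $d/2$ full out-neighbors. Thus more than a quarter of all arcs enter full vertices. The same then holds for the arcs entering some nonempty class $U_j$.

In-degrees within $U_j$ differ by a factor of at most two, so at least $|U_j|/8$ of its vertices are full. If $f$ chosen stars have their heads in $U_j$, then $4f\ge32|U_j|/8$, that is, $f\ge|U_j|$. These stars have $4f$ edges on at most $f+|U_j|\le2f$ vertices. ■

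We now trade path length against maximum degree. Grouping degrees by an iterated function is a device familiar from lower bounds for bounded-depth superconcentrators (see, e.g., [14]).

**Lemma 8** *Let $k\ge0$ and $s\ge256$ be integers. A multigraph of density at least $3s$ and maximum degree at most $72s^2A_k(s)$ has a $(72\cdot2^k)$-rich subgraph.*

**Proof.** We use induction on $k$, for all $s$ simultaneously. We may always assume that the multigraph is simple. Note that $144s^3<2^{\lfloor s/6\rfloor}$ for $s\ge256$. Hence the case $k=0$ follows from Lemma 7 with $d=s$.

To pass from $k$ to $k+1$, apply Lemma 6 with $d=3s$. We work in the resulting subgraph, which has $p$ vertices and degree sum $6sp$. For $0\le i\le s$ define

$$s_i=A_k^{(i)}(s),\qquad D_i=72s^2s_i.$$

All degrees are at most $D_s$. Call a vertex *low* if its degree is at most $D_0=72s^3$. At most $6sp/D_0\le p/4$ vertices are not low. For $1\le i\le s$, let $U_i$ consist of the vertices with degree in $(D_{i-1},D_i]$. A *fork for $U_i$* is a low vertex with at least two out-neighbors in $U_i$.

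Suppose that fewer than $p/4$ vertices are forks. Then at least $p/2$ low vertices have at most one out-neighbor in each $U_i$, and therefore at least $2s$ low out-neighbors. The low vertices thus induce a graph of density at least $s$ and maximum degree at most $72s^3$. Lemma 7 applies to it.

Otherwise some $U_i$ has at least $p/(4s)$ forks. Form a multigraph $M'$ on $U_i$ with one edge for each of these forks, joining two of its out-neighbors in $U_i$. Since $|U_i|\le6sp/D_{i-1}$, the density of $M'$ is at least

$$\frac{D_{i-1}}{24s^2}=3s_{i-1}.$$

Its maximum degree is at most $D_i\le72s_{i-1}^2A_k(s_{i-1})$. By induction, $M'$ has a $(72\cdot2^k)$-rich subgraph. Replace each edge of that subgraph by the path of length two through its fork. The forks are distinct and lie outside $U_i$, so we obtain a $(72\cdot2^{k+1})$-rich subgraph. ■

It remains to weaken the density assumption to minimum degree three.

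**Lemma 9** *Let $k\ge0$ and $s\ge256$ be integers. A multigraph $M$ with minimum degree at least 3 and at most $A_k(s)$ vertices has a subgraph that either*

*(i) is $(216\cdot2^k)$-rich, or*

*(ii) has maximum degree at most $1800s^2$ and density at least $8/7$.*

**Proof.** We may assume that $M$ is simple. Let $p=|V(M)|$. If the density is at least $3s$, Lemma 8 gives (i). Otherwise, let $B$ be the set of vertices of degree greater than $1800s^2$. Then $|B|\le p/(300s)$.

A *link* is either a vertex outside $B$ with at least two neighbors in $B$, or a pair of adjacent vertices outside $B$ that each have a neighbor in $B$. Take a maximal family of disjoint links.

Suppose that it has at least $p/100$ members. Each link supplies a path of length two or three whose ends, possibly equal, lie in $B$. These paths define a multigraph on $B$ of density at least $3s$. If this multigraph is not simple, it has a 2-rich subgraph. If it is simple, its degrees are less than $p\le A_k(s)$, and Lemma 8 applies. In both cases, restoring the paths gives (i).

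Now suppose that there are fewer than $p/100$ links. Let $R$ be the set of vertices that lie neither in $B$ nor in a chosen link, so $|R|\ge0.97p$. By maximality, every vertex of $R$ has at most one neighbor in $B$, and the set $R_1$ of those that have one is independent. The number $m$ of edges of $M-B$ therefore satisfies

$$m\ge2|R_1| \qquad\text{and}\qquad 2m\ge3|R|-|R_1|.$$

Hence $m\ge6|R|/5\ge8p/7$, and $M-B$ satisfies (ii). ■

### 5.2 The Weight Functions

Let $G$ have at most $n$ vertices, and suppose that $G-z$ contains a cycle. The following procedure supplies the weight function for Line 2 of Algorithm **LRcov**.

> **Algorithm Weights$(G,z,t)$**
>
> 1. Let $C$ be the 2-core of $G-z$
> 2. If a component of $C$ is a cycle, return its indicator function
> 3. Obtain $M$ from $C$ by suppressing all vertices of degree two
> 4. Apply Lemma 9 to $M$, with $s=256\lceil\sqrt t\,\rceil$ and $k=\alpha(n,t)+1$
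> 5. Let $H$ be the resulting subgraph without its isolated vertices, and let $H'$ be the corresponding subdivision in $C$
> 6. In case (i), return the indicator function of $V(H')$
> 7. In case (ii), return the function that equals $\min\{t,\deg_{H'}(v)\}$ on $V(H')$ and zero elsewhere

**Proof of the upper bound in Theorem 1.** Write $\alpha=\alpha(n,t)$. Lemma 9 is applicable in Line 4, since by (2)

$$A_{\alpha+1}(s)\ge A_\alpha(s^2)\ge A_\alpha(t+1)\ge n.$$

The returned function $\delta$ is nonzero, vanishes on $z$, and has values in $\{0,\ldots,t\}$. We bound its effectiveness.

Let $x$ be a minimal FVS of $G-z$. It contains exactly one vertex of each cycle component of $C$, so the function of Line 2 is 1-effective. Next, consider the path of $C$ that represents an edge of $M$. Its interior vertices all lie on the same cycles of $G-z$, so $x$ contains at most one of them.

In case (i) it follows that

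$$\varphi(H)\ \le\ \delta\cdot x\ \le\ |V(H)|+|E(H)|\ \le\ 3|E(H)|\ \le\ 1296\cdot2^\alpha\varphi(H).$$

In case (ii) it follows that $\delta\cdot x\le\sum_v\deg_H(v)+2|E(H)|=4|E(H)|$. On the other hand, $1800s^2\le2^{29}t$, so $\delta(v)\ge2^{-29}\deg_{H'}(v)$ on $V(H')$. Subdivision preserves the difference between the numbers of edges and vertices. Hence, by (1),

$$\delta\cdot x\ \ge\ 2^{-29}\big(|E(H)|-|V(H)|\big)\ \ge\ 2^{-32}|E(H)|.$$

In every case $\delta$ is $2^{\alpha+34}$-effective. Algorithm **LRcov** uses $\epsilon\delta$, where $\epsilon=\min\{w(v)/\delta(v):\delta(v)>0\}$.

For the running time, we may assume $t\le n$. The proofs of Lemmas 6–9 use only path reversals, greedy maximal families, and a single recursive call on a smaller graph. The values of $A_k$ are needed only up to $n$. Thus each weight function is found in polynomial time, and at most $n$ of them are used. Together with Lemma 1 and Section 4, this proves Theorem 1. ■

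## 6 Discussion

The case $t=1$ has a purely graph-theoretic form.

**Corollary 3** *Every $n$-vertex graph of minimum degree at least 3 has a nonempty subgraph $H$ with $\varphi(H)=\Omega(|V(H)|/2^{\alpha(n)})$. For infinitely many $n$ this is best possible, even among graphs of minimum degree $\Omega(2^{\alpha(n)})$.*

**Proof.** For the first statement, apply Lemma 9 with $s=256$ and $k=\alpha(n)$, discard isolated vertices, and use (1) in case (ii). For the second, apply Theorem 2 with $t=1$ to the indicator of $V(H)$, and note that the order $n$ of that graph satisfies $\alpha(n)\le k+4$. ■

Because the lower bound is an integrality gap, it does not depend on minimality or on reverse deletion. It applies to any algorithm whose ratio is certified by a dual solution supported on $t$-valued valid inequalities. This includes the wider minimization framework of [5, Section 5.2], provided that all inequalities, including those of the base instance, are $t$-valued and valid for the input.

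Negative coefficients do not help. Write $\delta=\delta^+-\delta^-$ as the difference of its positive and negative parts. The minimum of $\delta\cdot x$ over all feedback vertex sets is $\mathrm{Opt}(G,\delta^+)-\delta^-(V)$. So a valid inequality with at most $t$ distinct positive coefficients follows from the constraints of $(\mathrm P_t)$.

There are two things that the lower bound does not cover. It says nothing about the actual performance of an algorithm that is analyzed by other means. It also concerns only inequalities in the vertex variables. With auxiliary variables, feedback vertex set has polynomial-size linear programs of integrality gap at most 2 [9].

We remark that rounding the degree function down to powers of two gives a 4-effective function with $O(\log n)$ values. Theorem 1 gives a constant ratio with far fewer values, but the constant is large. We do not know how many values are needed for ratio $2+\epsilon$.
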